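# Alternating Conditional Expectations Run to Convergence: A Sharp Consistency Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating conditional expectations (ACE) algorithm estimates optimal transformations for regression by iterating univariate smoothers. Its inner loop is the backfitting algorithm for additive models. Breiman and Friedman (1985) proved consistency after a fixed number of iterations, and conjectured that the algorithm converges with probability tending to one and has a consistent limit. We show that the conjecture is false in general. For independent data and unique optimal transformations it becomes true once the smoothers have leverage $O(1/\log n)$. For nearest-neighbour smoothers with window $k_n=o(n)$, $k_n\to\infty$, it holds for all admissible laws if and only if $\liminf k_n/\log n>0$. We also prove that classical backfitting with local polynomial smoothers converges geometrically for any number of dependent covariates, as conjectured by Opsomer and Ruppert and by Xia. Both limits inherit the error rates of oracle univariate smoothers. The proofs exclude spurious eigenvalues through an operator norm bound for products of data-dependent smoothers, which needs no joint density and no smoothness.

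## 1 Introduction

Many nonparametric methods avoid the curse of dimensionality by smoothing one variable at a time. The ACE algorithm [2] finds in this way the transformations of a response and its predictors that give the best additive fit. Its inner loop, backfitting, became the standard algorithm for additive models [3]. In practice both loops are run until they stabilize, so the output is determined by the spectrum of a large random matrix. For nearest-neighbour, kernel and local polynomial smoothers this matrix is not symmetric.

Breiman and Friedman [2, Appendix] proved consistency for a fixed number of iterations and conjectured the corresponding statement for the limit. Later consistency results concern estimators defined by a variational problem, such as sieves [10], splines [4] and kernel canonical correlation analysis [7].

Backfitting is known to converge for symmetric smoothers with eigenvalues in $[0,1]$ [3]. For local polynomials and two covariates, Opsomer and Ruppert [15] proved convergence when the densities satisfy $\sup|p_{12}/(p_1p_2)-1|<1$, and conjectured that much less is needed. Opsomer [14] gave a matrix norm criterion for more covariates. Xia [17] removed the dependence condition for two covariates and Nadaraya–Watson smoothers. He conjectured that convergence holds under weak conditions for general additive models and local polynomials. Smooth backfitting [11] has a theory under weak conditions, but it is a different estimator.

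Our starting point is the work of Kostic, Lounici, Novelli and Pontil [9] on Koopman operators. They showed that the spectrum of an estimated conditional expectation operator is governed by two quantities. One is the error in operator norm, as opposed to Hilbert–Schmidt norm. The other is the metric distortion between the space where the estimator acts and the space where the true operator acts. We carry this principle over to iterated smoothers.

**Contributions and Organization.** **i)** We show that the product of two smoothers in different variables is close in operator norm to a matrix of bounded rank (Theorem 1). **ii)** We prove geometric convergence and an oracle bound for backfitting (Theorem 2). **iii)** We do the same for ACE (Theorem 3). **iv)** We disprove the unrestricted conjecture and find the exact threshold (Theorem 4 and Corollary 1).

Section 2 describes the algorithms and Section 3 the problem. Section 4 reduces the spectral analysis to an operator norm bound, which is given in Section 5. Sections 6 and 7 contain the positive and the negative results. Complete proofs are in the appendices.

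## 2 Background

**Optimal Transformations.** Let $X_0$ be the response and $X_1,\dots,X_p$ the predictors, each with values in a standard Borel space. Let $L^2$ be the space of square integrable functions of $(X_0,\dots,X_p)$, and $H_j$ the subspace of centered functions of $X_j$. The orthogonal projector onto $H_j$ is $P_jf=\mathbb E[f\mid X_j]-\mathbb Ef$. We use the two assumptions on the law made in [2].

- **(ID)** *Identifiability.* If $f_j\in H_j$ and $\sum_jf_j=0$, then every $f_j$ is zero.
- **(CO)** *Compactness.* The operator $P_jP_l$ is compact for all $j\ne l$.

**Example 1.** Suppose that the joint density is positive exactly on a product set, and that the marginal densities satisfy $\int p_{jl}^2/(p_jp_l)<\infty$ for $j\neq l$. Then (ID) and (CO) hold. This includes all nondegenerate Gaussian laws.

Optimal transformations minimize $\|\theta-\sum_{j=1}^p\phi_j\|$ over $\phi_j\in H_j$ and unit vectors $\theta\in H_0$. Let $P_+$ be the orthogonal projector onto the closure of $H_1+\dots+H_p$, and put $G=P_0P_+$. For $f\in L^2$, let $Bf\in H_1\times\dots\times H_p$ be the tuple whose sum is $P_+f$. Appendix C.1 checks that $B$ is well defined and bounded.

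On $H_0$ the operator $G$ is compact and positive semidefinite. We assume that its top eigenvalue $\mu$ is positive and denote the eigenspace by $E$. The optimal transformations are the pairs $(\theta,B\theta)$ with $\theta\in E$ and $\|\theta\|=1$.

**Smoothers and the ACE Algorithm.** We observe i.i.d. copies $X^a=(X^a_0,\dots,X^a_p)$, $a\in[n]$. The sampling operator is
$$\widehat Sf=n^{-1/2}\big(f(X^a)\big)_{a\in[n]}\in\mathbb R^n,$$
and it acts componentwise on tuples. Vectors carry the Euclidean norm and matrices the operator norm. We write $r(\cdot)$ for the spectral radius and "w.h.p." for "with probability tending to one". Constants may depend on the law and on the sequence of smoothers, but not on $n$ or the number of iterations.

Each $P_j$ is replaced by an $n\times n$ smoother matrix $\widehat P_j$. Given $y\in\mathbb R^n$, *backfitting* repeats the sweep
$$\phi_j\leftarrow\widehat P_j\Big(y-\sum_{i\in[p],\,i\ne j}\phi_i\Big),\qquad j=1,\dots,p. \tag{1}$$
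We denote its limit by $\widehat By$ and put $\widehat Gy=\widehat P_0\sum_j(\widehat By)_j$. The *outer loop* of ACE starts from some $\theta_0\in H_0$ and computes
$$\theta^{(m)}=\widehat G^m\widehat S\theta_0\,/\,\|\widehat G^m\widehat S\theta_0\|. \tag{2}$$
Let $P_E$ be the orthogonal projector onto $E$. We assume $P_E\theta_0\neq0$, and put $\theta^*=P_E\theta_0/\|P_E\theta_0\|$ and $\phi^*=B\theta^*$.

**Three Standard Smoothers.** Let $X_j$ be real with a continuous distribution function. Take $\widehat P_j=(I-J)W_j$, where $J=\mathbf 1\mathbf 1^\top/n$ and $W_j$ is one of the following matrices.

- *Nearest neighbours.* Average over the $k$ preceding and the $k$ following points in the order of $X_j$. Near an end of the sample, the missing points are taken from the other side.
- *Block averages.* Cut the ordered sample into consecutive blocks of prescribed sizes in $[k,2k]$, and average within blocks.
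- *Local polynomials* of a fixed degree, with bandwidth $h$. The kernel is bounded, nonnegative, supported in $[-1,1]$ and bounded away from zero near the origin. Here we assume that $X_j$ takes values in a compact interval, on which its density lies between two positive constants.

## 3 The Problem and the Answer in Brief

Call linear smoothers *mean-square consistent* if $\mathbb E\|\widehat P_j\widehat Sf-\widehat SP_jf\|^2\to0$ for every square integrable function $f$ of one of the variables. If the smoothers are also uniformly bounded, any fixed number of iterations tracks its population counterpart [2]. Paraphrased in our notation, the conjecture of Breiman and Friedman is as follows.

**Conjecture.** *For uniformly bounded, mean-square consistent linear smoothers, let $\mathcal C_n$ be the event that the algorithm converges, and let $\widehat\theta$ be its limit. Then*
$$\mathbb P(\mathcal C_n)\to1\qquad\text{and}\qquad\mathbb E\big[\mathbb 1_{\mathcal C_n}\|\widehat\theta-\widehat S\theta^*\|^2\big]\to0. \tag{3}$$

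A weaker version restricts attention to symmetric positive semidefinite matrices $W_j$ with nonnegative entries, such as block averages.

Mean-square consistency controls $\widehat G$ only on the samples of fixed functions. It leaves room for *spurious eigenvalues*, whose eigenvectors concentrate on a few observations. If one of them exceeds $\mu$ in modulus, it takes over the iteration (2).

For nearest neighbours and block averages, mean-square consistency holds whenever $k_n\to\infty$ and $k_n/n\to0$. Within this range we prove that
$$\text{(3) holds for all laws with (ID), (CO) and }\dim E=1\quad\Longleftrightarrow\quad\liminf_{n\to\infty}\frac{k_n}{\log n}>0 .$$
So both versions of the conjecture are false as stated, and both hold for all the usual window sizes.

## 4 Approach

Let $\widehat M$ be a sequence of random matrices indexed by $n$, acting on $\mathbb R^n$ or on a fixed number of copies of it. Let $M$ be a bounded operator on the corresponding copies of $L^2$. For a finite-dimensional space of functions $\mathcal H$, let $\Pi_{\mathcal H}$ be the orthogonal projector onto $\widehat S\mathcal H$. In analogy with [9], define the *operator norm error* and the *metric distortion* by
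$$\mathcal E(\widehat M,\mathcal H)=\big\|(\widehat M\widehat S-\widehat SM)|_{\mathcal H}\big\|,\qquad \eta(\mathcal H)=\sup_{0\neq f\in\mathcal H}\frac{\|f\|}{\|\widehat Sf\|}.$$

We use three terms.

- $\widehat M$ is *bounded* if $\|\widehat M\|\le C$ w.h.p. for some constant $C$.
- $\widehat M$ *converges* to $M$, written $\widehat M\to M$, if it is bounded and $\|\widehat M\widehat Sf-\widehat SMf\|\to0$ in probability for every $f$.
- $\widehat M$ is *tight* if it is bounded and, for every $\varepsilon>0$, there is a finite-dimensional $\mathcal H$, independent of $n$, with $\|(I-\Pi_{\mathcal H})\widehat M\|\le\varepsilon$ w.h.p.

On a fixed $\mathcal H$ the distortion tends to one, and convergence makes the error tend to zero. Tightness says that such a space captures all of $\widehat M$ up to a small operator norm. It is a random version of Anselone's collective compactness [1], and it excludes spurious eigenvalues.

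**Proposition 1.** *Suppose that $\widehat M\to M$ and that some power $\widehat M^s$ is tight. For every $q>r(M)$ there is a constant $C$ such that, w.h.p., $\|\widehat M^m\|\le Cq^m$ for all $m\ge0$.*

The proof is in Appendix A. A single smoother is usually not tight, because $P_j$ has infinite rank. But both $\widehat G$ and the square of the backfitting iteration matrix are built from products $\widehat P_j\widehat P_l$ with $j\ne l$. It remains to show that these products are tight.

## 5 Controlling Products of Smoothers in Operator Norm

The *leverage* $\ell(W)$ of a matrix is the largest squared Euclidean norm of a row or a column. For an orthogonal projector it is the largest diagonal entry. It bounds a second distortion, between the Euclidean and the maximum norm, since $\|Wz\|_\infty^2\le\ell(W)\|z\|^2$. We assume the following for each smoother.

- **(EQ)** *Equivariance.* $\widehat P_j$ is a measurable function of $x=(X_j^a)_{a\in[n]}$, and $\widehat P_j(\sigma x)=\sigma\widehat P_j(x)\sigma^{-1}$ for every permutation $\sigma$ of the coordinates.
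- **(BC)** *Boundedness and consistency.* $\|\widehat P_j\|\le\kappa$ w.h.p. for some $\kappa\ge1$. Moreover, $\|\widehat P_j\widehat Sf-\widehat SP_jf\|\to0$ in probability for every square integrable function $f$ of $X_j$.
- **(LV)** *Leverage.* $\ell(\widehat P_j)\le c/\log n$ w.h.p. for some constant $c$.

The constant in (LV) need not be small. Condition (EQ) says that the smoother ignores the numbering of the observations. Otherwise it may depend on the sample of $X_j$ in any way.

**Proposition 2.** *If (EQ) and (BC) hold and $\ell(\widehat P_j)\to0$ in probability, then $\widehat P_j\to P_j$. Nearest neighbours and block averages with $k/n\to0$ satisfy (EQ), (BC) and $\ell(\widehat P_j)=O(1/k)$. Local polynomials with $h\to0$ and $nh/\log n\to\infty$ satisfy (EQ), (BC) and (LV).*

For a finite partition $\mathcal B$ of the range of $X_l$, let $\Pi_{\mathcal B}$ be the matrix that averages over observations whose values of $X_l$ lie in the same cell.

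**Theorem 1.** *Assume (ID), (CO), (EQ), (BC) and (LV), and let $j\ne l$. For every $\varepsilon>0$ there is a finite partition $\mathcal B$ such that, w.h.p.,*
$$\|\widehat P_j\widehat P_l-\widehat P_j\Pi_{\mathcal B}\widehat P_l\|\le\varepsilon .$$
*In particular, $\widehat P_j\widehat P_l$ is tight.*

*Proof Sketch.* By compactness, the modulus of the conditional expectation operator is dominated by a simple Markov operator. This operator keeps a point with small probability and otherwise resamples it within a cell. The domination passes to tensor powers, and equivariance turns resampling into a random shuffle of the indices. This bounds the exponential moments of $\langle u,v\rangle$ for any vectors $u$ and $v$ built from the two samples separately. We apply the bound once to the large coordinates of smoothed vectors, and once to their clipped versions. Appendix B gives the full proof. ∎

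**Remark 1.** The choice of norm matters. For independent variables and blocks of equal size $k$, we have $P_jP_l=0$, whereas $\mathbb E\|\widehat P_j\widehat P_l\|_{\rm HS}^2=(n/k-1)^2/(n-1)$. So the Hilbert–Schmidt error tends to zero in mean square only when $k\gg\sqrt n$.

## 6 Convergence and Consistency

For $f\in L^2$ and $j\in[p]$, define
$$e_j(f)=\widehat P_j\widehat S\Big(f-\sum_{i\ne j}(Bf)_i\Big)-\widehat S(Bf)_j .$$
This is the error of an oracle who knows all the other additive components and smooths once.

**Theorem 2 (Backfitting).** *Assume (ID), (CO), (EQ), (BC) and (LV) for the indices $1,\dots,p$. There are constants $C$ and $q<1$ such that the following holds w.h.p. For every $y\in\mathbb R^n$ the sweep (1) has a unique fixed point $\widehat By$. From every starting value, the iterates satisfy*
$$\|\phi^{(m)}-\widehat By\|\le Cq^m\|\phi^{(0)}-\widehat By\|\qquad\text{for all }m .$$
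*Moreover, for every $f\in L^2$, w.h.p.,*
$$\|\widehat B\widehat Sf-\widehat SBf\|\le C\sum_{j=1}^p\|e_j(f)\|, \tag{4}$$
*and the right-hand side tends to zero in probability.*

Together with Proposition 2, this proves the conjectures of [15] and [17]. It covers local polynomials of any degree and any number of covariates. The only restrictions on the dependence are (ID) and (CO), and the additive model need not be correct.

For ACE, write $e_j=e_j(\theta^*)$ for $j\in[p]$, and $e_0=\widehat P_0\widehat S\sum_j\phi_j^*-\mu\widehat S\theta^*$.

**Theorem 3 (ACE).** *Assume (ID), (CO), (EQ), (BC) and (LV) for the indices $0,\dots,p$. There are constants $C$ and $q<1$, and random variables $\xi_n\to0$ in probability, such that w.h.p. all the iterates (2) are defined and*
$$\min_{\theta\in E,\ \|\theta\|=1}\Big(\|\theta^{(m)}-\widehat S\theta\|+\|\widehat B\theta^{(m)}-\widehat SB\theta\|\Big)\le Cq^m+\xi_n\qquad\text{for all }m. \tag{5}$$
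*If $\dim E=1$, then w.h.p. $\|\theta^{(m)}-\widehat\theta\|\le Cq^m$ for all $m$, where $\widehat G\widehat\theta=\widehat\mu\,\widehat\theta$ and*
$$|\widehat\mu-\mu|+\|\widehat\theta-\widehat S\theta^*\|+\|\widehat B\widehat\theta-\widehat S\phi^*\|\le C\sum_{j=0}^p\|e_j\|+C\,\big|\|\widehat S\theta^*\|-1\big| . \tag{6}$$
*The right-hand side tends to zero in probability, and (3) holds.*

*Proof Sketch.* For Theorem 2 we apply Proposition 1 to the iteration matrix of (1). For Theorem 3 we apply it to the compression of $\widehat G$ to the orthogonal complement of $\widehat SE$. This gives a spectral gap that is uniform in $n$. The remaining perturbation has norm at most $\eta(E)\,\mathcal E(\widehat G,E)$. Appendix C gives the full proofs. ∎

**Stopping the Algorithm.** The bound (5) is uniform in $m$. Hence any stopping rule under which the number of outer iterations tends to infinity gives asymptotically optimal transformations, even when these are not unique.

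## 7 Spurious Eigenvalues below the Threshold

**Theorem 4.** *Let $k_n\to\infty$, $k_n/n\to0$ and $\liminf k_n/\log n=0$. Use nearest neighbours for both variables, or block averages for both. These smoothers are uniformly bounded and mean-square consistent. Nevertheless, there is a density on $[0,1]^2$ with uniform marginals, satisfying (ID), (CO), $\dim E=1$ and $\mu=1/64$, for which the following holds along a subsequence.*

1. *$r(\widehat G)\ge1/21$ w.h.p.*
2. *Starting from $\theta_0(x)=x-1/2$, the probability that (2) converges to a limit within distance $1/100$ of $\pm\widehat S\theta^*$ tends to zero.*

*Proof Sketch.* We put a little extra mass on small diagonal squares at a sparse sequence of scales. This produces $n^{1-o(1)}$ groups of $16k_n$ observations that are consecutive in both variables. The smoothers keep a fixed fraction of their weight inside each group, which forces a large eigenvalue. Appendix D gives the full proof. ∎

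Proposition 2 and Theorems 3 and 4 now give the threshold.

**Corollary 1.** *Use nearest neighbours for all variables, or block averages for all variables, with $k_n\to\infty$ and $k_n/n\to0$. The following are equivalent.*

1. *$\liminf k_n/\log n>0$.*
2. *Statement (3) holds for every $p$, every law with continuous marginals satisfying (ID), (CO) and $\dim E=1$, and every $\theta_0$ with $P_E\theta_0\ne0$.*

## 8 Conclusion

Consistency of the individual smoothers does not make the limit of ACE consistent. A leverage bound of order $1/\log n$ does, and this order cannot be relaxed. The same bound gives geometric convergence of classical backfitting and oracle error bounds for both algorithms.

The positive results are for i.i.d. data and a fixed number of variables, with errors measured on the sample as in (3). They do not cover smoothers that are nonlinear in the vector being smoothed, such as those that choose their span by cross-validation at every step.

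## References

[1] P. M. Anselone. *Collectively Compact Operator Approximation Theory and Applications to Integral Equations.* Prentice-Hall, 1971.

[2] L. Breiman and J. H. Friedman. Estimating optimal transformations for multiple regression and correlation. *J. Amer. Statist. Assoc.* 80:580–598, 1985.

[3] A. Buja, T. Hastie and R. Tibshirani. Linear smoothers and additive models (with discussion). *Ann. Statist.* 17:453–555, 1989.

[4] P. Burman. Rates of convergence for the estimates of the optimal transformations of variables. *Ann. Statist.* 19, 1991.

[5] B. Efron and C. Stein. The jackknife estimate of variance. *Ann. Statist.* 9, 1981.

[6] J. Friedman, J. Kahn and E. Szemerédi. On the second eigenvalue in random regular graphs. *STOC*, 1989.

[7] K. Fukumizu, F. Bach and A. Gretton. Statistical consistency of kernel canonical correlation analysis. *J. Mach. Learn. Res.* 8, 2007.

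[8] J. Kuelbs and W. V. Li. Metric entropy and the small ball problem for Gaussian measures. *J. Funct. Anal.* 116, 1993.

[9] V. R. Kostic, K. Lounici, P. Novelli and M. Pontil. Sharp spectral rates for Koopman operator learning. *NeurIPS*, 2023. arXiv:2302.02004.

[10] R. Koyak. Consistency for ACE-type methods. *Ann. Statist.* 18:742–757, 1990.

[11] E. Mammen, O. Linton and J. P. Nielsen. The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. *Ann. Statist.* 27:1443–1490, 1999.

[12] B. Maurey. Construction de suites symétriques. *C. R. Acad. Sci. Paris* 288, 1979.

[13] A. B. J. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

[14] J. D. Opsomer. Asymptotic properties of backfitting estimators. *J. Multivariate Anal.* 73, 2000.

[15] J. D. Opsomer and D. Ruppert. Fitting a bivariate additive model by local polynomial regression. *Ann. Statist.* 25:186–211, 1997.

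[16] H. S. Witsenhausen. On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.* 28, 1975.

[17] Y. Xia. A note on the backfitting estimation of additive models. *Bernoulli* 15, 2009. arXiv:0903.3470.

[18] T. Zhang. Covering number bounds of certain regularized linear function classes. *J. Mach. Learn. Res.* 2, 2002.

# Supplementary Material

- Appendix A proves Proposition 1.
- Appendix B proves Proposition 2 and Theorem 1.
- Appendix C proves Theorems 2 and 3.
- Appendix D proves Theorem 4.

A random matrix that is defined only w.h.p. is set to zero on the exceptional event.

## A Approach

**Lemma 1.** *Let $\mathcal H$ be finite-dimensional.*

*(a) Sums and products of convergent sequences converge to the sums and products of the limits. Also, $\Pi_{\mathcal H}$ converges to the orthogonal projector onto $\mathcal H$.*

*(b) If $\widehat M\to M$, then $\|(I-\Pi_{M\mathcal H})\widehat M\Pi_{\mathcal H}\|=o_P(1)$ and $\|\widehat M\Pi_{\mathcal H}\|\le\|M\|+o_P(1)$.*

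*(c) Tightness is preserved by sums, by stacking blocks, by right multiplication with a bounded sequence, and by left multiplication with a convergent sequence.*

*Proof.* By the law of large numbers, $\langle\widehat Sf,\widehat Sg\rangle\to\langle f,g\rangle$ for fixed $f,g$. This gives the second claim of (a). It also shows that $\widehat S$ is asymptotically isometric on every fixed finite-dimensional space. The first claim of (a) follows from the triangle inequality.

For (b), testing on a basis gives $\mathcal E(\widehat M,\mathcal H)=o_P(1)$. A unit vector of $\widehat S\mathcal H$ has the form $\widehat Sf$ with $\|f\|\le\eta(\mathcal H)$. Hence
$$\|\widehat M\widehat Sf-\widehat SMf\|\le\eta(\mathcal H)\,\mathcal E(\widehat M,\mathcal H)=o_P(1).$$
The vector $\widehat SMf$ lies in $\widehat SM\mathcal H$ and has norm at most $\|M\|+o_P(1)$, uniformly in $f$. This proves (b).

In (c), use the sum of the subspaces for a sum, and their product for stacked blocks. Right multiplication is immediate. If $\widehat M\to M$ and $\widehat N$ is tight, use (b) and
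$$\|(I-\Pi_{M\mathcal H})\widehat M\widehat N\|\le\|(I-\Pi_{M\mathcal H})\widehat M\Pi_{\mathcal H}\|\,\|\widehat N\|+\|\widehat M\|\,\|(I-\Pi_{\mathcal H})\widehat N\|.\qquad∎$$

**Proof of Proposition 1.** Let $\|\widehat M\|\le b$ w.h.p., where $b\ge1$. By Gelfand's formula there is an integer $t$ with $\|M^t\|b^s\le q^{t+s}/3$. Choose $\mathcal H$ such that $b^t\|(I-\Pi_{\mathcal H})\widehat M^s\|\le q^{t+s}/3$ w.h.p. By Lemma 1(b) applied to $\widehat M^t$, w.h.p.,
$$\|\widehat M^{t+s}\|\le\|\widehat M^t\Pi_{\mathcal H}\|\,b^s+b^t\|(I-\Pi_{\mathcal H})\widehat M^s\|\le q^{t+s}.$$
Submultiplicativity gives the bound for all powers. ∎

## B Controlling Products of Smoothers

### B.1 Proof of Proposition 2

Let $f$ be bounded. Write $f=g+e$ with $g=\mathbb E[f\mid X_j]$, so that $P_jf=P_jg$. Given the sample of $X_j$, the coordinates of $\widehat Se$ are independent and centered. Hence the conditional expectation of $\|\widehat P_j\widehat Se\|^2$ is at most
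$$\|e\|_\infty^2\,\|\widehat P_j\|^2_{\rm HS}/n\le\|e\|_\infty^2\,\ell(\widehat P_j)=o_P(1).$$
Assumption (BC) handles $g$. Bounded functions are dense and $\widehat P_j$ is bounded, so $\widehat P_j\to P_j$.

The three standard smoothers clearly satisfy (EQ) and $W_j\mathbf 1=\mathbf 1$. Let $F$ be the distribution function of $X_j$, and put $k=nh$ for local polynomials. We claim that w.h.p.:

1. Each row and column of $W_j$ has $O(k)$ nonzero entries, each of size $O(1/k)$.
2. The entry $(a,b)$ vanishes unless $|F(X_j^a)-F(X_j^b)|\le\delta_n$, where $\delta_n=o_P(1)$.

For the two rank-based smoothers, nonzero entries join ranks at distance at most $2k$. The claim then follows from the Glivenko–Cantelli theorem.

For local polynomials of degree $d$, let the kernel $\mathsf k$ be bounded away from zero on $[-\rho,\rho]$. Cut the support into equal bins of length between $\rho h/(4d+8)$ and $\rho h/(2d+4)$. By Chernoff's inequality and a union bound, w.h.p. every bin contains between $c_1k$ and $c_2k$ points, for positive constants $c_1,c_2$. Put $t_{ab}=(X_j^b-X_j^a)/h$ and $\nu(t)=(1,t,\dots,t^d)^\top$. Then
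$$(W_j)_{ab}=\nu(0)^\top\Gamma_a^{-1}\nu(t_{ab})\,\mathsf k(t_{ab}),\qquad\Gamma_a=\sum_b\mathsf k(t_{ab})\,\nu(t_{ab})\nu(t_{ab})^\top .$$
Within distance $\rho h$ of $X_j^a$ there are $d+1$ pairwise nonadjacent bins. By Lagrange interpolation, a polynomial in $t$ of degree at most $d$ with unit coefficient vector has modulus at least a positive constant throughout one of them. Thus $\Gamma_a\succeq c_3kI$ for all $a$, with $c_3>0$, and the claim follows.

Item 1 and the Schur test give $\|W_j\|=O(1)$. Also $\ell(\widehat P_j)\le2\ell(W_j)+2\|W_j\|^2/n=O(1/k)$. If $f$ is a Lipschitz function of $F(X_j)$, the two items give $\|W_j\widehat Sf-\widehat Sf\|=O(\delta_n)$. Such functions are dense among the square integrable functions of $X_j$. Finally, $\|(I-J)\widehat Sf-\widehat SP_jf\|=o_P(1)$ by the law of large numbers. This proves (BC). ∎

### B.2 Comparison with a Random Shuffle

For the rest of this appendix write $(X,Y)=(X_j,X_l)$, with samples $\mathbf X$ and $\mathbf Y$. Let $K:L^2(Y)\to L^2(X)$ be the conditional expectation operator. Put $D=(KK^*)^{1/2}$ and $D'=(K^*K)^{1/2}$.

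By (CO), $K$ is compact, so its norm $s$ on centered functions is attained. If $s=1$, a nonzero centered function of $X$ equals a function of $Y$, contrary to (ID). Hence $s<1$.

For a finite partition $\mathcal A$, let $\mathsf E_{\mathcal A}$ be the conditional expectation given the cell. All cells are taken to have positive probability.

**Lemma 2.** *For every $\tau\in(0,1)$ there are finite partitions $\mathcal A$ and $\mathcal B$ of the ranges of $X$ and $Y$ such that*
$$D\preceq\tau I+(1-\tau)\mathsf E_{\mathcal A},\qquad D'\preceq\tau I+(1-\tau)\mathsf E_{\mathcal B}.$$

*Proof.* Along an increasing generating sequence of partitions, $\mathsf E_{\mathcal A}\to I$ strongly. Since $D$ is compact, we can arrange that
$$\delta:=\|D-\mathsf E_{\mathcal A}D\mathsf E_{\mathcal A}\|\le\min(\tau,1-s).$$
On centered functions, $D\preceq s\mathsf E_{\mathcal A}+\delta I\preceq\tau I+(1-\tau)\mathsf E_{\mathcal A}$. Both sides of the claimed inequality are self-adjoint and fix the constants. The argument for $D'$ is the same. ∎

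Fix $\tau$ and these partitions. Given a sample $x$ of $X$, the partition $\mathcal A$ splits $[n]$ into groups, which we also call cells. Let $\Lambda\subset[n]$ contain each index independently with probability $\tau$. Let $\Gamma$ be the group of permutations that fix $\Lambda$ pointwise and preserve every cell. Given $\Lambda$, let $\sigma$ be uniform on $\Gamma$. Define
$$\Psi_x(u)=\mathbb E_{\Lambda,\sigma}\,e^{\langle u,\sigma u\rangle},\qquad u\in\mathbb R^n .$$
Define $\Psi'_y$ in the same way from $\mathcal B$.

An *equivariant kernel* is a measurable family $(\pi_x)$ of measures on $\mathbb R^n$ with three properties: each has mass at most one, all are supported in a common bounded set, and $\pi_{\sigma x}$ is the image of $\pi_x$ under $\sigma$ for every permutation $\sigma$. The next lemma builds on the tensorization argument for maximal correlation [16].

**Lemma 3.** *For equivariant kernels $\pi$ and $\pi'$,*
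$$\mathbb E\iint e^{\langle u,v\rangle}\,\pi_{\mathbf X}(du)\,\pi'_{\mathbf Y}(dv)\le\Big(\mathbb E\int\Psi_{\mathbf X}\,d\pi_{\mathbf X}\Big)^{1/2}\Big(\mathbb E\int\Psi'_{\mathbf Y}\,d\pi'_{\mathbf Y}\Big)^{1/2}.$$

*Proof.* Let $\Phi(u)=(u^{\otimes m}/\sqrt{m!})_{m\ge0}$, an element of the Hilbert space $\bigoplus_m(\mathbb R^n)^{\otimes m}$. Then $\langle\Phi(u),\Phi(v)\rangle=e^{\langle u,v\rangle}$. Permutations act orthogonally on this space, and $\sigma\Phi(u)=\Phi(\sigma u)$.

Put $F(x)=\int\Phi\,d\pi_x$ and $F'(y)=\int\Phi\,d\pi'_y$. Then $F(\sigma x)=\sigma F(x)$. Operators on scalar functions act on $F$ and $F'$ coordinatewise.

The polar decomposition gives $K=D^{1/2}OD'^{1/2}$ with $\|O\|\le1$. Since the pairs are independent, the left-hand side of the lemma equals
$$\langle F,K^{\otimes n}F'\rangle\le\langle F,D^{\otimes n}F\rangle^{1/2}\,\langle F',D'^{\otimes n}F'\rangle^{1/2}.$$
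Let $\mathcal G_\Lambda$ be the $\sigma$-field generated by $(X^a)_{a\in\Lambda}$ and the cells of all the $X^a$. Inequalities between positive operators are preserved by tensor products. So Lemma 2 gives
$$\langle F,D^{\otimes n}F\rangle\le\big\langle F,(\tau I+(1-\tau)\mathsf E_{\mathcal A})^{\otimes n}F\big\rangle=\mathbb E_\Lambda\,\mathbb E\big\|\mathbb E[F(\mathbf X)\mid\mathcal G_\Lambda]\big\|^2 .$$

The group $\Gamma$ is $\mathcal G_\Lambda$-measurable, and the conditional law of $\mathbf X$ is invariant under it. Let $Q=|\Gamma|^{-1}\sum_{\sigma\in\Gamma}\sigma$, which is an orthogonal projector. Equivariance gives $\mathbb E[F\mid\mathcal G_\Lambda]=\mathbb E[QF\mid\mathcal G_\Lambda]$. Two applications of Jensen's inequality bound the last display by
$$\mathbb E_\Lambda\,\mathbb E\int\|Q\Phi(u)\|^2\,\pi_{\mathbf X}(du).$$
Finally, $\|Q\Phi(u)\|^2=\langle\Phi(u),Q\Phi(u)\rangle=|\Gamma|^{-1}\sum_{\sigma\in\Gamma}e^{\langle u,\sigma u\rangle}$. Its mean over $\Lambda$ is $\Psi_{\mathbf X}(u)$. The factor with $F'$ is treated identically. ∎

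**Lemma 4.** *The following bounds hold for both $\Psi$ and $\Psi'$.*

*(a) Let $\tau\le1/2$. If $\|v\|_\infty\le1$ and $v$ sums to zero over each cell, then $\Psi(\sqrt\tau\,v)\le e^{12\tau^2n}$.*

*(b) Let $\lambda\ge1$ and $\tau=e^{-\lambda}/2$. Suppose that every cell has at least $\gamma n$ indices, and put $\delta=\min\{\gamma\tau/2,\ \gamma/(16\lambda)\}$. For $n\ge n_0(\gamma)$, every $A\subset[n]$ with $|A|\le\delta n$ satisfies $\Psi(\sqrt\lambda\,\mathbf 1_A)\le2e^{|A|}$.*

*Proof.* (a) Let $Z=\langle v,\sigma v\rangle$. For each cell $C$ we have $|\sum_{a\in C\setminus\Lambda}v_a|\le\min(|C\cap\Lambda|,|C\setminus\Lambda|)$. Therefore
$$\mathbb E[Z\mid\Lambda]=\sum_{a\in\Lambda}v_a^2+\sum_{C\not\subset\Lambda}\frac{(\sum_{a\in C\setminus\Lambda}v_a)^2}{|C\setminus\Lambda|}\le2|\Lambda| .$$
Following [12], reveal $\sigma(1),\dots,\sigma(n)$ in turn. Any two possible values at a given step are coupled by a transposition, which changes $Z$ by at most $4$. The martingale increments are thus bounded by $4$. Hoeffding's lemma gives $\mathbb E[e^{\tau Z}\mid\Lambda]\le e^{2\tau|\Lambda|+8\tau^2n}$. It remains to note that
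$$\mathbb Ee^{2\tau|\Lambda|}\le\exp\big(n\tau(e^{2\tau}-1)\big)\le e^{4\tau^2n}.$$

(b) There are at most $1/\gamma$ cells, and $\tau\le1/4$. By Hoeffding's inequality, the probability that $\Lambda$ contains more than half of some cell is at most $\gamma^{-1}e^{-\gamma n/8}$. This event contributes at most $\gamma^{-1}e^{\lambda\delta n-\gamma n/8}\le1$ to $\Psi$ when $n$ is large.

Outside this event, each cell has at least $\gamma n/2$ indices outside $\Lambda$. So every $A_0\subset A$ satisfies
$$\mathbb P(\sigma(A_0)\subset A\mid\Lambda)\le(2\delta/\gamma)^{|A_0\setminus\Lambda|}\le\tau^{|A_0\setminus\Lambda|}.$$
The mean of the right-hand side is at most $(2\tau)^{|A_0|}$. Now expand
$$e^{\lambda\langle\mathbf 1_A,\sigma\mathbf 1_A\rangle}=\sum_{A_0\subset A}(e^\lambda-1)^{|A_0|}\,\mathbb 1\{\sigma(A_0)\subset A\}.$$
Since $2\tau(e^\lambda-1)\le1$, we obtain $\Psi(\sqrt\lambda\,\mathbf 1_A)\le1+2^{|A|}\le2e^{|A|}$. ∎

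### B.3 Large Coordinates

Fix $c_0>0$ and put $w=c_0/\log n$. Call a sequence of $n\times n$ matrices $U=U(\mathbf X)$ *admissible* if it is equivariant, $\|U\|\le1$, and every row has squared norm at most $w$. The same definition applies to $V=V(\mathbf Y)$. Let $\mathcal U$ and $\mathcal V$ be the images of the unit ball under $U$ and $V$.

We treat large and small coordinates separately, in the spirit of Kahn and Szemerédi [6]. The encoding below is a multiscale form of the perceptron argument [13], which was used for covering numbers in [18].

**Lemma 5.** *For every $\varepsilon>0$ there is a constant $L$, depending only on $\varepsilon$, $c_0$ and the law, with the following property. For any admissible $U$ and $V$, w.h.p., all $u\in\mathcal U$ and $v\in\mathcal V$ satisfy*
$$\sum_am_a^2\,\mathbb 1\{m_a>L/\sqrt n\}\le\varepsilon^2,\qquad\text{where } m_a=\min(|u_a|,|v_a|).$$

*Proof.* Take $\lambda=\max\{1,(176+712c_0)/\varepsilon^2\}$ and $\tau=e^{-\lambda}/2$, with the partitions of Lemma 2. Let $\gamma$ be half of the smallest cell probability in the two partitions, and let $\delta$ be as in Lemma 4(b). Put $L=8/\sqrt\delta$ and $t_i=2^{-i}\sqrt w$.

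*Step 1: encoding the level sets.* Let $s_a$ be the rows of $U$. A *word* $\omega$ is a finite sequence of triples $(a,i,\pm)\in[n]^2\times\{+,-\}$, and $|\omega|$ is its length. Let $z_\omega$ be the sum of the corresponding vectors $\pm t_is_a/(4w)$, and put
$$A(\omega,i)=\{a:|\langle s_a,z_\omega\rangle|>t_i/2\}.$$

Let $u=Uz$ with $\|z\|\le1$. Start from the empty word and run through the stages $i=1,\dots,n$. In stage $i$, as long as some $a$ has $|\langle s_a,z-z_\omega\rangle|>t_i/4$, append $(a,i,\pm)$ with the sign of this inner product. Each such step lowers $\|z-z_\omega\|^2$ by at least $t_i^2/(16w)$. If stage $i$ takes $n_i$ steps, it follows that $\sum_in_it_i^2\le16w$.

Let $\omega_i$ be the word after stage $i$. Its length is $N_i=n_1+\dots+n_i$. The set $A_i=A(\omega_i,i)$ satisfies
$$\{a:|u_a|>t_i\}\subset A_i\subset\{a:|u_a|>t_i/4\}.$$
Summing geometric series gives
$$\sum_it_i^2N_i\le22w,\qquad\sum_it_i^2|A_i|\le22,\qquad|A_i|\le16/t_i^2 . \tag{7}$$
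In particular, $|A_i|\le\delta n$ whenever $t_i\ge t_*:=4/\sqrt{\delta n}$. Define $A_i'$ and $N_i'$ from $v$ and $V$ in the same way.

*Step 2: overlaps.* Let $\pi_x=0$ if some cell has fewer than $\gamma n$ indices. Otherwise, for every word $\omega$ and every $i\in[n]$ with $|A(\omega,i)|\le\delta n$, place the mass
$$(2n)^{-1}(4n^2)^{-|\omega|}e^{-|A(\omega,i)|}$$
at the point $\sqrt\lambda\,\mathbf 1_{A(\omega,i)}$. There are $(2n^2)^N$ words of length $N$, so the total mass is at most one even without the exponential factor. Relabelling the indices in the words shows that $\pi$ is equivariant. Define $\pi'$ from $V$ likewise.

By Lemmas 3 and 4(b), the double integral in Lemma 3 has mean at most $2$. Hence w.h.p. it is at most $n$, and all cells have at least $\gamma n$ indices. On this event each single term of the double integral is at most $n$. Taking logarithms, for $n\ge4$, all $u$ and $v$, and all $i$ with $t_i\ge t_*$, we get
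$$\lambda|A_i\cap A_i'|\le|A_i|+|A_i'|+4(N_i+N_i'+1)\log n .$$
Multiply by $t_i^2$ and sum over $i$. By (7), $\sum_{i\ge1}t_i^2=w/3$ and $w\log n=c_0$,
$$\lambda\sum_{i:\,t_i\ge t_*}t_i^2\,|A_i\cap A_i'|\le44+178c_0 .$$

Finally, $m_a\le\sqrt w$ for every $a$. If $m_a>L/\sqrt n=2t_*$, there is an $i\ge1$ with $t_*<t_i<m_a\le2t_i$, and $i\le n$ when $n$ is large. Then $a\in A_i\cap A_i'$ and $m_a^2\le4t_i^2$. So the sum in the lemma is at most $4(44+178c_0)/\lambda\le\varepsilon^2$. ∎

### B.4 Clipped Vectors

Given $L_1,L_2>0$, let $[u]_i$ denote $u$ with each coordinate clipped to $[-L_i/\sqrt n,\,L_i/\sqrt n]$. Clipping is $1$-Lipschitz and does not increase the norm. In the next proof a Gaussian measure takes the place of a net, as in [8].

**Lemma 6.** *For all $L_1,L_2>0$ and $\varepsilon\in(0,1)$ there is a finite partition $\mathcal B$ with the following property. For any admissible $U$ and $V$, w.h.p., all $u\in\mathcal U$ and $v\in\mathcal V$ satisfy*
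$$\Theta(u,v):=\big\langle[u]_1,(I-\Pi_{\mathcal B})[v]_2\big\rangle\le4\varepsilon .$$

*Proof.* Choose $\tau\le1/2$ with $16L_1L_2\sqrt\tau\le\varepsilon$, and take the partitions of Lemma 2. Let $g,g'$ be independent standard Gaussian vectors in $\mathbb R^n$, and put $\beta^2=2nw/\varepsilon^2$. Let $\pi_x$ and $\pi'_y$ be the laws of
$$\frac{\tau\sqrt n}{L_1}\,[Ug/\beta]_1\qquad\text{and}\qquad\frac{\sqrt{\tau n}}{2L_2}\,(I-\Pi_{\mathcal B})[Vg'/\beta]_2 .$$
These kernels are equivariant. The first vector has squared norm at most $\tau^2n$, so $\Psi\le e^{\tau^2n}$ there. The second has the form required in Lemma 4(a). By Lemma 3 and Markov's inequality, w.h.p.,
$$\mathbb E_{g,g'}\exp\Big(\frac{\tau^{3/2}n}{2L_1L_2}\,\Theta(Ug/\beta,Vg'/\beta)\Big)\le e^{7\tau^2n}. \tag{8}$$

Fix a sample for which (8) holds, and let $u=Uz$ with $\|z\|\le1$. Since $\mathbb E_g\|Ug\|^2\le nw$, the symmetric set $\mathcal K=\{g:\|Ug\|\le\beta\varepsilon\}$ has Gaussian measure at least $1/2$. By symmetry,
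$$\mathbb P_g(\|Ug/\beta-u\|\le\varepsilon)=e^{-\beta^2\|z\|^2/2}\,\mathbb E_g\big[\mathbb 1_{\mathcal K}(g)\cosh(\beta\langle z,g\rangle)\big]\ge\tfrac12e^{-\beta^2/2}.$$
The same bound holds for $v$. When both approximations hold, $\Theta(Ug/\beta,Vg'/\beta)\ge\Theta(u,v)-3\varepsilon$. So (8) gives
$$\frac{\tau^{3/2}n}{2L_1L_2}\big(\Theta(u,v)-3\varepsilon\big)\le7\tau^2n+\beta^2+\log4\le8\tau^2n$$
for large $n$, because $\beta^2=o(n)$. Hence $\Theta(u,v)\le3\varepsilon+16L_1L_2\sqrt\tau\le4\varepsilon$. ∎

### B.5 Proof of Theorem 1

Let $\varepsilon\in(0,1)$ and $c_0=(\sqrt c+1)^2$. Take $L$ from Lemma 5, and put $L_1=L/\varepsilon$ and $L_2=L_1/\varepsilon$. Then take $\mathcal B$ from Lemma 6. Define
$$U=\widehat P_j^\top/\kappa,\qquad V=(I-\Pi_{\mathcal B})\widehat P_l/\kappa .$$
W.h.p. every cell of $\mathcal B$ contains a fixed positive fraction of the sample. The rows of $\Pi_{\mathcal B}\widehat P_l$ then have norm $O(n^{-1/2})$. So $U$ and $V$ satisfy the bounds required for admissibility w.h.p.

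Replace each matrix by zero when its bounds fail. These failures are permutation-invariant events that depend only on $\mathbf X$ and only on $\mathbf Y$, respectively. The modified matrices are therefore admissible.

Work on the events of Lemmas 5 and 6, and let $u\in\mathcal U$ and $v\in\mathcal V$. Put $M_a=\max(|u_a|,|v_a|)$, so that $\sum_aM_a^2\le2$. Clipping preserves signs, hence
$$|\langle u,v\rangle-\langle[u]_1,[v]_2\rangle|\le\sum_{a:\,M_a>L_1/\sqrt n}M_am_a .$$
The terms with $m_a\le L/\sqrt n$ have $m_a\le\varepsilon M_a$, and contribute at most $2\varepsilon$. By Lemma 5 and the Cauchy–Schwarz inequality, the other terms contribute at most $\sqrt2\,\varepsilon$.

Next, $\Pi_{\mathcal B}v=0$, and $\Pi_{\mathcal B}$ does not increase the maximum norm. Hence
$$|\langle[u]_1,\Pi_{\mathcal B}[v]_2\rangle|=|\langle\Pi_{\mathcal B}[u]_1,[v]_2-v\rangle|\le\frac{L_1}{\sqrt n}\,\|[v]_2-v\|_1\le\frac{L_1}{\sqrt n}\cdot\frac{\sqrt n}{L_2}\,\|v\|^2\le\varepsilon .$$
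Adding the bound of Lemma 6 gives $\langle u,v\rangle\le9\varepsilon$. Thus $\|\widehat P_j(I-\Pi_{\mathcal B})\widehat P_l\|\le9\kappa^2\varepsilon$ w.h.p. Rescaling $\varepsilon$ proves the first claim.

The matrix $\Pi_{\mathcal B}$ equals $\Pi_{\mathcal H}$, where $\mathcal H$ is spanned by the indicators of the cells. By Proposition 2 and Lemma 1(c), $\widehat P_j\Pi_{\mathcal B}\widehat P_l$ is tight. Since $\varepsilon$ is arbitrary, $\widehat P_j\widehat P_l$ is tight too. ∎

## C Convergence and Consistency

### C.1 Proof of Theorem 2

Let $T_j$ act on $(L^2)^p$ by replacing $\phi_j$ with $-P_j\sum_{i\ne j}\phi_i$. Put $T=T_p\cdots T_1$, and define $\widehat T$ in the same way from the smoothers. By Proposition 2 and Lemma 1(a), $\widehat T\to T$.

After one sweep, the $i$-th component is $\widehat P_i$ times a bounded linear function of the input. Hence each component after two sweeps is a sum of terms $\widehat P_j\widehat P_i\widehat N$ applied to the input, with $i\neq j$ and $\widehat N$ bounded. By Theorem 1, $\widehat T^2$ is tight. The same expansion shows that $T^2$ is compact.

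We claim that $r(T)<1$. Otherwise, since $T^2$ is compact, there are a complex $\phi\ne0$ and a number $|z|\ge1$ with $T\phi=z\phi$. Then each $\phi_j$ lies in the complexification of $H_j$, and $f=\sum_j\phi_j\ne0$ by (ID). On such tuples, $T_j$ changes the sum $f$ into $(I-P_j)f$. Hence
$$zf=(I-P_p)\cdots(I-P_1)f .$$
None of these projections can lower the norm, so $P_jf=0$ for all $j$. Then $\|f\|^2=\sum_j\langle f,\phi_j\rangle=0$, a contradiction.

Proposition 1 now gives, for any $q\in(r(T),1)$, that w.h.p. $\|\widehat T^m\|\le Cq^m$ for all $m$. Consider the system
$$\phi_j+\widehat P_j\sum_{i\ne j}\phi_i=b_j,\qquad j\in[p]. \tag{9}$$
Its Gauss–Seidel sweep has the form $\phi\mapsto\widehat T\phi+\widehat Db$ with $\widehat D$ bounded. The fixed points of the sweep are exactly the solutions of (9). So w.h.p. the system has a unique solution for every $b$, this solution has norm at most $C\|b\|$, and the sweeps converge to it geometrically. Taking $b_j=\widehat P_jy$ proves the first claim and shows that $\widehat B$ is bounded.

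The same reasoning solves the population system with $b_j=P_jf$. Its solution has $\phi_j\in H_j$ and $P_j(f-\sum_i\phi_i)=0$ for all $j$. Its sum is therefore $P_+f$. Together with (ID), this shows that $B$ is well defined and bounded.

Finally, $\widehat B\widehat Sf-\widehat SBf$ solves (9) with $b_j=e_j(f)$, which gives (4). Since $P_j(f-\sum_{i\ne j}(Bf)_i)=(Bf)_j$, Proposition 2 gives $\|e_j(f)\|=o_P(1)$. In particular, $\widehat B\to B$. ∎

### C.2 Proof of Theorem 3

All bounds in this proof hold w.h.p.

*Step 1: the spectral gap.* Let $\widehat B_i$ be the $i$-th block of $\widehat B$. The fixed point equations give
$$\widehat G=\sum_{j=1}^p\widehat P_0\widehat P_j\Big(I-\sum_{i\ne j}\widehat B_i\Big).$$
So $\widehat G$ is tight and converges to $G$. The population identity shows that $G$ is compact.

Put $\Pi=\Pi_E$ and $\widehat R=(I-\Pi)\widehat G(I-\Pi)$. By Lemma 1, $\widehat R$ is tight and converges to $R=(I-P_E)G(I-P_E)$. The range of $R$ lies in $H_0\ominus E$, where $R$ has norm $\mu'<\mu$. Hence $r(R)\le\mu'$. Fix $\mu'<q_0<q_1<q_2<\mu$. Proposition 1 gives $\|\widehat R^m\|\le Cq_0^m$ for all $m$.

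*Step 2: perturbation.* Put $\widetilde G=\widehat G-(\widehat G-\mu)\Pi$. Then
$$\Delta:=\|\widehat G-\widetilde G\|\le\eta(E)\,\mathcal E(\widehat G,E)=o_P(1).$$
With respect to $\widehat SE\oplus(\widehat SE)^\perp$, the matrix $\widetilde G$ is block triangular. Its diagonal blocks are $\mu I$ and $\widehat R$, and its off-diagonal block is bounded. Its resolvent is therefore bounded by a constant on
$$\Omega=\{z\in\mathbb C:|z|\ge q_1,\ |z-\mu|\ge\mu-q_2\}.$$
By a Neumann series the same holds for $\widehat G$, and the two resolvents differ by at most $C\Delta$ on $\Omega$.

Let $Q$ and $\widetilde Q$ be the Riesz projectors of $\widehat G$ and $\widetilde G$ for the circle $|z-\mu|=\mu-q_2$. They are real and bounded, and $\|Q-\widetilde Q\|\le C\Delta$. The range of $\widetilde Q$ is $\widehat SE$. Hence $Q$ has rank $\dim E$, and
$$\|(I-\Pi)Q\|+\|(\widehat G-\mu)Q\|\le C\Delta,\qquad\|\widehat G^m(I-Q)\|\le Cq_1^m\quad\text{for all }m. \tag{10}$$
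The last bound follows by integrating $z^m(z-\widehat G)^{-1}$ over the circle $|z|=q_1$.

*Step 3: the iterates.* Put $\psi=Q\widehat S\theta_0$. For each fixed $m$, (10) and $\widehat G^m\to G^m$ give
$$\|\psi-\widehat S\mu^{-m}G^m\theta_0\|\le C(q_1/\mu)^m+o_P(1).$$
Since $\mu^{-m}G^m\theta_0\to P_E\theta_0$ as $m\to\infty$, we get $\|\psi-\widehat SP_E\theta_0\|=o_P(1)$. In particular, $\|\psi\|$ is bounded away from zero.

The range of $Q$ is invariant under $\widehat G$, and by (10) we have $\|\widehat Gv\|\ge q_2\|v\|$ on it. So $Q\widehat G^m\widehat S\theta_0=\widehat G^m\psi$ has norm at least $q_2^m\|\psi\|$. All the iterates are therefore defined, and
$$\Big\|\theta^{(m)}-\frac{\widehat G^m\psi}{\|\widehat G^m\psi\|}\Big\|\le C(q_1/q_2)^m .$$
By (10), the unit vectors in the range of $Q$ lie uniformly within $o_P(1)$ of $\{\widehat S\theta:\theta\in E,\ \|\theta\|=1\}$. Since $\widehat B$ is bounded and $\mathcal E(\widehat B,E)=o_P(1)$, this proves (5).

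*Step 4: a simple eigenvalue.* If $\dim E=1$, then $\widehat G\psi=\widehat\mu\psi$ with $\widehat\mu$ real and $|\widehat\mu-\mu|\le C\Delta$. Hence $\widehat\mu>0$, and the iterates converge geometrically to $\widehat\theta=\psi/\|\psi\|$. By (10), $\widehat\theta$ is within $C\Delta$ of $\pm\widehat S\theta^*/\|\widehat S\theta^*\|$. Step 3 shows that the sign is positive. Moreover,
$$(\widehat G-\mu)\widehat S\theta^*=e_0+\widehat P_0\sum_j(\widehat B\widehat S\theta^*-\widehat S\phi^*)_j .$$
By (4), it follows that $\Delta\le C\sum_{j=0}^p\|e_j\|$. Applying (4) once more gives (6).

The right-hand side of (6) is $o_P(1)$ by Proposition 2. Finally, $\|\widehat\theta-\widehat S\theta^*\|^2\le2+2\|\widehat S\theta^*\|^2$. This bound is uniformly integrable, because it is an average of i.i.d. integrable variables. This proves (3). ∎

## D Spurious Eigenvalues below the Threshold

We prove Theorem 4. Here $p=1$ and $\widehat G=\widehat P_0\widehat P_1$. Both kinds of $W_j$ are nonnegative, with row sums $1$ and column sums at most $2$. So $\|\widehat P_j\|\le\sqrt2$. Proposition 2 gives $\widehat P_j\to P_j$, and uniform integrability upgrades this to mean-square consistency.

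*Step 1: the law.* Put $m_0=1$ and $m_1=2$. Choose a subsequence $(n_i)_{i\ge2}$ with $i\,k_{n_i}/\log n_i\to0$. Write $N=16k_{n_i}$, and let $m_i$ be the power of two with $N\le n_i/m_i<2N$. Take the subsequence sparse enough that $(m_i)_{i\ge0}$ is strictly increasing. The *cells of level $i$* are the $m_i$ equal subintervals of $[0,1]$.

Put $\alpha_0=7/8$ and $\alpha_i=2^{-i-3}$ for $i\ge1$. Let $X_1$ be uniform. Choose level $i$ with probability $\alpha_i$, and draw $X_0$ uniformly from the cell of that level containing $X_1$.

The law has a symmetric density and uniform marginals. Its conditional expectation operator is $\sum_i\alpha_i\mathsf E_i$, where $\mathsf E_i$ averages over the cells of level $i$. For $i\ge1$ this operator equals $2^{-i-2}$ on the finite-dimensional range of $\mathsf E_i-\mathsf E_{i-1}$. These ranges span the centered functions. So (ID) and (CO) hold, $\mu=1/64$, and $E$ is spanned by $\theta^*(x)=\operatorname{sign}(x-1/2)$. Also $\langle\theta_0,\theta^*\rangle>0$.

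*Step 2: many clusters.* From now on $n=n_i$ and $k=k_{n_i}$. Call a cell of level $i$ *good* if exactly $N$ observations have both coordinates in it and no other observation has either coordinate in it. The indices of these $N$ observations form a *cluster*. A cluster is consecutive in the order of both variables.

An observation has both coordinates in a given cell with probability at least $\alpha_i/m_i$. It has neither coordinate there with probability at least $1-2/m_i$. So the cell is good with probability at least
$$\binom nN\Big(\frac{\alpha_i}{m_i}\Big)^N\Big(1-\frac2{m_i}\Big)^n\ge(\alpha_ie^{-8})^N=n^{-o(1)}.$$
The number $Z$ of clusters thus has mean $n^{1-o(1)}$. Changing one observation changes $Z$ by at most $4$. The Efron–Stein inequality [5] gives $\operatorname{Var}Z\le8n$. Hence w.h.p. $Z\ge\mathbb EZ/2=n^{1-o(1)}$.

*Step 3: block averages.* Here $\widehat P_j=W_j-J$ is an orthogonal projector, so $r(\widehat G)=\|W_0W_1-J\|^2$. A cluster $A$ meets at most two blocks of each variable only partially. Each such block contributes at most $k/2$ to $\|W_j\mathbf 1_A-\mathbf 1_A\|^2$. Therefore
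$$\|(W_0W_1-J)\mathbf 1_A\|\ge\sqrt N-2\sqrt k-N/\sqrt n=\big(\tfrac12-o(1)\big)\|\mathbf 1_A\| .$$
So $r(\widehat G)\ge1/4-o(1)$.

*Step 4: nearest neighbours.* The matrix $M=W_0W_1$ is stochastic, and $\widehat G=(I-J)M$. Hence $\operatorname{tr}M^t=1+\operatorname{tr}\widehat G^t$ for all $t\geq1$.

In each variable, every point of a cluster $A$ has at least $k$ of its $2k$ neighbours in $A$. So the principal submatrix $M_{AA}$ has row sums at least $1/4$. It therefore dominates $M'/4$ entrywise for some stochastic matrix $M'$ on $A$.

The Markov chain $M'$ has a recurrent state whose stationary mass within its class is at least $1/N$. By Kac's formula, the mean return time to this state is at most $N$. Put $m=\lfloor\log n/\log20\rfloor$, so that $N/m\to0$. The first $m$ excursions all have length at most $m$ with probability at least $(1-N/m)^m\ge e^{-2N}$. In that case the chain returns at some time in $[m,2m]$.

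The clusters are disjoint and $M$ is nonnegative. Summing over the clusters gives
$$\sum_{t=m}^{2m}\operatorname{tr}M^t\ge Z\,4^{-2m}e^{-2N}\ge n^{1-\log16/\log20-o(1)}.$$
The right-hand side eventually exceeds $2(m+1)$. So $\operatorname{tr}M^t\ge2$ for some $t\in[m,2m]$. Then $1\le\operatorname{tr}\widehat G^t\le n\,r(\widehat G)^t$, and
$$r(\widehat G)\ge n^{-1/m}\longrightarrow1/20 .$$
Together with Step 3, this proves claim 1.

*Step 5: the algorithm follows the spurious eigenvalue.* For fixed $n$, the matrix $\widehat G$ depends only on the ranks, so it takes finitely many values. For each value with positive spectral radius, the set
$$\{v:\limsup_m\|\widehat G^mv\|^{1/m}<r(\widehat G)\}$$
is a proper subspace of $\mathbb R^n$. The vector $\widehat S\theta_0$ has a density, so almost surely it avoids all these subspaces.

Suppose that (2) converges to $\widehat\theta$. Passing to the limit in $\widehat G\theta^{(m)}=\|\widehat G\theta^{(m)}\|\,\theta^{(m+1)}$ gives $\widehat G\widehat\theta=\widehat\mu\,\widehat\theta$. Here
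$$\widehat\mu=\lim_m\|\widehat G^m\widehat S\theta_0\|^{1/m}=r(\widehat G).$$
We have $\|\widehat G-\mu\|\le3$ and $\|(\widehat G-\mu)\widehat S\theta^*\|=o_P(1)$. So, for either sign,
$$\frac1{21}-\frac1{64}\le\|(\widehat G-\mu)\widehat\theta\|\le3\,\|\widehat\theta\mp\widehat S\theta^*\|+o_P(1).$$
The left-hand side exceeds $3/100$, which proves claim 2. ∎
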